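# Answer or Abstain with an ERM Oracle: Nearly Minimax Learning at Every Confidence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a confidence threshold $t$, a learner pays $1$ for abstaining and $K=1/(1-t)$ for a wrong answer. The realizable minimax risk is known up to constants for every binary class, but the learner that attains it solves a linear program with a constraint for every labeling of the sample by the class. We replace this program by polynomially many calls to an oracle that returns the value of empirical risk minimization (ERM). For every class and every threshold, if the minimax risk is at most $\varepsilon$, our learner has risk $O(\varepsilon\log\log(1/\varepsilon))$. It plants random labels and discards the answers that the best fits do not support. The same algorithm matches the one-inclusion graph bound, up to a doubly logarithmic factor, for partial classes and for multiclass classes with finitely many labels. Its analysis also limits how the rate can depend on the sample size $n$. A dimension $D$ independent of $n$ determines the minimax risk within a factor of order $\min\{K,1+\log^+(n/D)\}$, and this factor is attained. We describe, up to absolute constants, every dependence on $n$ that occurs at a given VC dimension.

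## 1 Introduction

Kalai et al. (2025) suggest telling a language model the confidence threshold $t$ at which it will be scored, so that it can decline the questions it is likely to get wrong. Relative to a perfect score, an abstention then costs $1$ and an error costs $K=1/(1-t)$. Up to scaling, this is the loss of Chow (1970). Jiang (2026) determined the realizable minimax risk $M_n(\mathcal H,\lambda)$ of every nontrivial binary class, where $\lambda=K-1$. For $t\ge1/2$ it is of order $\pi_\lambda(\mathcal H,n+1)/n$, where $\pi_\lambda$ is the largest value of a shattered panel system.

The upper bound comes from a linear program on the one-inclusion graph, whose size can be exponential in the VC dimension $d$. Two general learners are known to need only an ERM oracle. One never abstains and has risk $O(Kd/n)$ (Hanneke, 2016). The other abstains whenever two consistent hypotheses disagree (El-Yaniv and Wiener, 2010) and has risk $O(s/n)$, where $s$ is the star number. On the product of a cube and a large star, both exceed the minimax risk by a factor of order $\min\{K,d\}$. Jiang asks which classes have an optimal rule that avoids the linear program, and which functions $m\mapsto\pi_\lambda(\mathcal H,m)$ occur.

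> **Question 1.** If we can fit a class to data, can we also decide when to abstain, nearly as well as a learner with unlimited computation?

We show that we can, with one algorithm for all classes. Write $L(z)=\ln\ln(e^e+z)$ and $\ln^+z=\max\{0,\ln z\}$.

**Main Theorem (informal).** *Let $\mathcal H$ be a nontrivial binary class and $t\in[0,1)$. If $M_n(\mathcal H,\lambda)\le\varepsilon\le1$, then a polynomial-time learner that accesses $\mathcal H$ only through the value of ERM has risk $O(\varepsilon L(1/\varepsilon))$ after $n$ examples. For $t\ge1/2$ there is a dimension $D$, independent of $n$, with*
$$
\frac{\min\{D,n\}}{n}\ \lesssim\ M_n(\mathcal H,\lambda)\ \lesssim\ \frac{\min\{D,n\}}{n}\,\min\Big\{K,\ 1+\ln^+\frac nD\Big\},
$$
*and both bounds are attained.*

The learner keeps a list of candidate labels at each point. In each round it plants a sparse random set of candidates, asks how many of them a consistent hypothesis can fit, and deletes the candidates that the best fits rarely use.

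Suppose that some rule, however slow, keeps $a$ false candidates and loses $b$ true labels in the leave-one-out game. We prove that the class can then fit only $O(b)$ false planted labels, even when far more than $b$ are planted. A round therefore loses $O(b)$ true labels, while it reduces the number of false candidates from $aR$ to $aR^{3/5}$. The factor $L$ is the number of rounds. The slow rule appears only in the analysis.

First, we prove this reduction for arbitrary finite label sets and for partial classes. For binary classes it answers Jiang's first question up to the factor $L$, and with no loss for monotone conjunctions. Second, we obtain an oracle-efficient learner with error $O(dL(n|\mathcal Y|/d)/n)$ for partial binary classes of VC dimension $d$ and for classes of DS dimension $d$ with label set $\mathcal Y$. Finally, we derive a growth inequality for $\pi_\lambda$ and use it to answer Jiang's second question up to absolute constants.

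Efficiency is relative to the oracle throughout, and ERM is NP-hard for many classes. We do not know whether the factor $L$ is necessary, and we have not optimized the constants.

### 1.1 Related work

**Reject option.** Sayedi et al. (2010) and Demaine and Zadimoghaddam (2013) trade mistakes against abstentions online, with efficient algorithms for particular classes such as disjunctions. The predictor of Zhang and Chaudhuri (2014) solves a linear program with a constraint for each candidate hypothesis. Under adversarial injections, Goel et al. (2023) and Blanchard et al. (2026) use shattering potentials that fall at every mistake, and abstain when neither label lowers the potential much. Our rounds use this principle with a different potential. It can be computed by ERM, and its range is bounded by the errors of the best rule for the class, which can be far fewer than $d$.

**Learning with an oracle.** Learning from the ability to fit random labels goes back to random playout (Cesa-Bianchi and Shamir, 2011) and to learning by refutation (Vadhan, 2017; Kothari and Livni, 2018). Alon et al. (2021) asked for algorithmic principles for partial classes, where ERM itself fails. Closest to our work, Daskalakis and Golowich (2024) gave oracle-efficient learners whose sample size scales as $\tilde O(d^3)$ for partial classes, and as $\tilde O(d_N^3\log^4|\mathcal Y|)$ for Natarajan dimension $d_N$. Their realizable results need only a consistency oracle, and we use the stronger value oracle of their agnostic results. In transductive online learning, Wu (2026) shows that polynomially many ERM calls leave a polynomial gap to the optimal mistake bound.

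**Containers and compression.** The way a round selects true labels follows the fingerprint algorithm of Kleitman and Winston (1982). Campos and Samotij (2024) select fingerprints with a potential defined by a random set. Our passage to a leave-one-out bound is the argument for stable compression schemes (Bousquet et al., 2020), and the union bound in Lemma 8 is in the style of Littlestone and Warmuth (1986).

## 2 Setting and list rules

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\lesssim$ and $\asymp$ hide absolute constants. The domain $\mathcal X$ is countable and carries a fixed order.

### 2.1 Minimax risk and panel systems

**Loss and minimax risk.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, $\lambda=t/(1-t)$ and $K=1+\lambda$. A learner receives $n$ i.i.d. points labeled by a target in $\mathcal H$. Its risk at a fresh point is $\Pr(\text{abstention})+K\Pr(\text{error})$, and $M_n(\mathcal H,\lambda)$ is the minimax risk over distributions and targets. The class is *nontrivial* if two of its members agree at one point and differ at another. The star number $s$ is the largest number of members of a projection $\mathcal H|_U$ at Hamming distance one from a single member.

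**The leave-one-out value.** In the leave-one-out game on a finite set $U$, a strategy acts at each $x\in U$ knowing the labels of all other points. Its cost is the sum of its expected losses. Let $\tau_\lambda(\mathcal H|_U)$ be the least worst-case cost, and let $F(m)=F_\lambda(\mathcal H,m)$ be its maximum over $|U|\le m$. Splitting $U$ into blocks gives
$$
F(m')\le\lceil m'/m\rceil F(m).\tag{1}
$$

**Panel systems.** A panel system on $U$ consists of nonempty families of $(k-1)$-subsets and $k$-subsets of $U$. Each smaller set must lie in at least $\alpha\ge1$ larger ones, and each larger set must contain at least $\beta\ge1$ smaller ones. For the largest such $\alpha$ and $\beta$, its value is $\min\{\alpha,\lambda\beta\}$. It is *shattered* if some labeling of $U$, flipped on any one of these sets, belongs to $\mathcal H|_U$. Let $\pi(m)=\pi_\lambda(\mathcal H,m)$ be the largest value of a shattered system on at most $m$ points.

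We use the following results of Jiang (2026). For $\lambda\le1$, $M_n(\mathcal H,\lambda)=(1+\lambda)M_n(\mathcal H,0)$. For nontrivial classes,
$$
\frac{F(n+1)}{2e(n+1)}\le M_n(\mathcal H,\lambda)\le\frac{F(n+1)}{n+1}.\tag{2}
$$
For $\lambda\ge1$,
$$
\tfrac12\pi(m)\le F(m)\le4\pi(m),\qquad \pi(m)\ge\tfrac12\min\{d,m\},\qquad F(m)\le\min\{m,s,Kd\},\tag{3}
$$
and a shattered system on $U$ gives $\tau_\lambda(\mathcal H|_U)\ge\frac K{2\lambda}\min\{\alpha,\lambda\beta\}$. Finally, $\tau_\lambda$ is additive over products of classes on disjoint finite domains.

### 2.2 List rules and the oracle

Now let $\mathcal Y$ be finite, with $|\mathcal Y|\ge2$, and let $\mathcal H$ be a nonempty set of partial functions from $\mathcal X$ to $\mathcal Y$. A hypothesis $h$ *satisfies* the pair $(x,y)$ if $h(x)$ is defined and equals $y$. A *pattern* on a finite set $U$ is a map $v:U\to\mathcal Y$ all of whose pairs $(x,v(x))$ are satisfied by one hypothesis. We identify a pattern with its set of pairs.

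**List rules.** A list rule $\Gamma$ maps a pattern and a point outside its domain to a possibly random subset of $\mathcal Y$. It is an *$(a,b)$-rule on $m$ points* if every pattern $v$ on a set $U$ with $|U|\le m$ satisfies
$$
\sum_{x\in U}\mathbb E\,\big|\Gamma(v|_{U\setminus\{x\}},x)\setminus\{v(x)\}\big|\le a,\qquad
\sum_{x\in U}\Pr\big(v(x)\notin\Gamma(v|_{U\setminus\{x\}},x)\big)\le b.
$$
The first sum counts *false labels* and the second counts *misses*. We use three elementary facts.

- **(R1)** An $(a,b)$-rule on $n+1$ points gives a learner with at most $a/(n+1)$ false labels in expectation and miss probability at most $b/(n+1)$. The learner repeats the label of a sampled point and applies the rule at other points. The bounds follow from exchangeability (Haussler et al., 1994).
- **(R2)** Keeping the labels that are listed with probability above $1/2$ turns an $(a,b)$-rule into a deterministic $(2a,2b)$-rule.
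- **(R3)** A binary class has an $(F(m),F(m)/K)$-rule on $m$ points, obtained by reading an abstention as the list $\{0,1\}$. Conversely, answering on singleton lists and abstaining otherwise turns an $(a,b)$-rule into a strategy of cost at most $a+Kb$.

**The oracle.** Given a finite sequence of pairs, the oracle returns the largest number of its terms that one hypothesis satisfies. This is the weak ERM oracle of Daskalakis and Golowich (2024). An algorithm is *oracle-efficient* if it accesses $\mathcal H$ only through this oracle and runs in time polynomial in the number of points and in $|\mathcal Y|$. Oracle calls, biased coin flips and arithmetic on the parameters count as single steps.

## 3 Main results

### 3.1 Every list rule can be matched with an oracle

**Theorem 1 (Oracle-efficient list rules).** *There is an oracle-efficient algorithm, with parameters $m\ge1$, $a>0$ and $0\le b\le a$, that has the following property. If $\mathcal H$ has an $(a,b)$-rule on $m$ points, then the algorithm is an $(a',b')$-rule on $m$ points with*
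$$
a'=C\big(a+\min\{a,|\mathcal Y|b\}\,L\big),\qquad b'=CbL,\qquad L=L(m|\mathcal Y|/a).
$$
(proof in Section 4)

The theorem applies to every achievable pair $(a,b)$, so it covers the whole trade-off between false labels and misses for each class.

**Corollary 2 (Binary classes at every threshold).** *Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nontrivial, $n\ge1$ and $t\in[0,1)$.*

*(a) If $M_n(\mathcal H,\lambda)\le\varepsilon\le1$, then an oracle-efficient learner that is given $n$, $t$ and $\varepsilon$ has risk at most $C\varepsilon L(1/\varepsilon)$ after $n$ examples.*

*(b) If moreover $\varepsilon$ is below an absolute constant, then such a learner has risk at most $\varepsilon$ after $O(nL(1/\varepsilon))$ examples.*

*(c) If $\mathcal H$ is finite and $t\ge1/2$, then an oracle-efficient learner that is given $n$ and $t$ has risk at most $(36K\ln|\mathcal H|/\ln K+2)/(n+1)$.* (proof in Appendix B)

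Part (c) uses a single round. For monotone conjunctions on $q$ attributes it gives risk $O(Kq/(n\log K))$. By Jiang (2026), this is the minimax rate when $K\le2^{q/2}$ and $n\ge Kq/\log_2K$.

**Corollary 3 (Partial and multiclass classes).** *Let $\mathcal H$ be a partial binary class of VC dimension at most $d$, or a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ of DS dimension at most $d$, where $d\ge1$. An oracle-efficient learner that is given $d$ and always answers has expected error at most $C\,d\,L(n|\mathcal Y|/d)/n$ after $n$ examples.* (proof in Appendix B)

The optimal rate in terms of $d$ is $d/n$. For multiclass classes, ERM itself can lose a factor of order $\log|\mathcal Y|$ (Daniely et al., 2015). With infinitely many labels, no finite number of ERM calls suffices in general, even at DS dimension one (Daskalakis and Golowich, 2024).

### 3.2 A parameter independent of the sample size

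Let $\Lambda_0=10^5$ and $c_*=1/(2\Lambda_0^5)$. The *panel dimension* of a binary class is
$$
D_\lambda=\sup\{m\ge1:\ \pi_\lambda(\mathcal H,m)\ge c_*m/4\}.
$$
It is the largest number of points on which the class shatters a panel system whose value is proportional to that number. For $\lambda\ge1$, (3) gives $d\le D_\lambda\lesssim Kd$.

**Theorem 4 (Growth of the leave-one-out value).** *Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have $d\ge1$, and let $\lambda\ge1$.*

*(a) If $F(m)\le c_*m$ and $m'\ge m$, then*
$$
F(m')\le C\,F(m)\Big(1+\frac{\ln(m'/m)}{\ln(m/F(m))}\Big).
$$
*If also $F(m)<K/2$, then $F(m')\le2F(m)$.*

*(b) For every $m\ge1$,*
$$
\min\{m,D_\lambda\}\ \lesssim\ F(m)\ \lesssim\ \min\{m,D_\lambda\}\,\min\{K,\ 1+\ln^+(m/D_\lambda)\}.
$$
(proof in Appendix A)

By (2), part (b) gives the second half of the Main Theorem. Jiang (2026) proved that every parameter independent of $n$ misses the rate of some class by a factor of order $K$. For the panel dimension, such a loss requires $\ln(n/D_\lambda)$ to be of order at least $K$.

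### 3.3 All profiles

Let $K\ge2$ and let $d\ge1$ be an integer. A *$(d,K)$-profile* is a function
$$
f(m)=\min\{m,D\}\;g\big(1+\ln^+(m/D)\big),
$$
where $D\in[d,Kd]$ and $g:[1,\infty)\to[1,Kd/D]$ satisfy the following conditions. The function $g$ is nondecreasing with $g(1)=1$, the ratio $g(u)/u$ is nonincreasing, and $g\equiv1$ if $D<K$.

**Theorem 5 (Profiles).** *Let $\lambda\ge1$ and $1\le d<\infty$.*

*(a) For every binary class of VC dimension $d$ there is a $(d,K)$-profile $f$ with $\pi_\lambda(\mathcal H,m)\asymp f(m)$ for all $m\ge1$.*

*(b) For every $(d,K)$-profile $f$ there is a binary class of VC dimension $d$ with $\pi_\lambda(\mathcal H,m)\asymp f(m)$ for all $m\ge1$.* (proof in Appendix C)

The choice $g\equiv1$ attains the lower bound of Theorem 4(b). The choice $D=d\ge K$ and $g(u)=\min\{u,K\}$ attains the upper bound at every $m$. In both cases $D_\lambda\asymp D$.

## 4 Proof of Theorem 1

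### 4.1 Rounds with planted labels

Fix a pattern $v$ on a finite set $U$. We first describe a *full run*, which may read all of $v$, and then show how to hide one label. A subset is *drawn at rate $p$* if it contains each element independently with probability $p$.

The run keeps lists $A_x\subseteq\mathcal Y$, initially equal to $\mathcal Y$. Let
$$
I=\{x\in U:|A_x|\ge2\},\qquad \Omega=\{(x,y):x\in I,\ y\in A_x\},\qquad N=\sum_{x\in I}(|A_x|-1).
$$
The points of $I$ are *open*. A pair $(x,y)$ is *true* if $y=v(x)$ and *false* otherwise. The full run always has $v(x)\in A_x$, so $N$ is the number of false pairs in $\Omega$.

For $S\subseteq v$ and $Z\subseteq\Omega$, a hypothesis is *$(S,Z)$-optimal* if it satisfies all of $S$ and, subject to this, as many pairs of $Z$ as possible. A round has parameters $\gamma\in(0,1]$, $p\in(0,1/8]$ and $Q\in\mathbb N$.

1. Draw $T\subseteq I$ at rate $\gamma$, and set $S=v|_T$.
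2. Independently, draw $Z_1,\dots,Z_Q\subseteq\Omega$ at rate $p$. Call a pair of $\Omega$ *doubtful* if, for more than half of the indices $i$, no $(S,Z_i)$-optimal hypothesis satisfies it. This notion refers to the current $S$.
3. While some true pair is doubtful, add the first such pair to $S$ and *charge* its point.
4. Delete all doubtful pairs from the lists.

A pair of $S$ is never doubtful, so item 3 makes at most $|U|$ charges. Item 4 deletes no true pair.

Two oracle calls decide whether some $(S,Z_i)$-optimal hypothesis satisfies a pair $z$. The first is on $Z_i$ together with $|Z_i|+2$ copies of $S$, and the second adds one copy of $z$. Such a hypothesis exists exactly when the value increases. A round therefore takes time polynomial in $|U|$, $|\mathcal Y|$ and $Q$.

A *schedule* is a fixed finite sequence of rounds whose rates satisfy $\sum_j\gamma_j\le1/2$, together with a rule for stopping early that depends only on the lists. The *run hiding $x$* follows the schedule, but it never puts $x$ in $T$ and it skips $x$ in item 3. It does not read $v(x)$.

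### 4.2 Analysis

**Step 1: one quantity bounds both costs of a round.** Condition on the lists at the start of a round. Let $\Phi(T,Z)$ be the largest number of false pairs of $Z$ that one hypothesis can satisfy together with $v|_T$. Write $\Phi=\Phi(T,Z)$ when $T\subseteq I$ and $Z\subseteq\Omega$ are drawn independently at rates $\gamma$ and $p$. Put
$$
\eta=2^{|U|}\,|U|\,|\mathcal Y|\,e^{-Q/32}.
$$

**Lemma 6 (One round).** *The expected number of charges is at most $2\,\mathbb E\Phi$. Given $T$, with probability at least $1-\eta$ the round leaves at most $4\,\mathbb E[\Phi\mid T]/p$ false pairs.*

*Proof.* Let $o_i(S)$ be the number of pairs of $Z_i$ satisfied by an $(S,Z_i)$-optimal hypothesis, minus the number of true pairs in $Z_i$. Then $o_i(S)\ge0$, because one hypothesis satisfies all of $v$. Initially $o_i(S)\le\Phi(T,Z_i)$. A charge increases no $o_i$, and it lowers more than half of them by at least one. So there are at most $\frac2Q\sum_i\Phi(T,Z_i)$ charges.

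For the second claim, fix $T$. For $v|_T\subseteq S\subseteq v$ and $z\in\Omega$, let $r_S(z)$ be the probability over $Z$ that some $(S,Z)$-optimal hypothesis satisfies $z$. By Hoeffding's inequality and a union bound over all $S$ and $z$, with probability at least $1-\eta$ each corresponding frequency among $Z_1,\dots,Z_Q$ is at most $r_S(z)+1/8$. Every surviving pair then has $r_S(z)\ge3/8$ for the final $S$. It remains to count, for a fixed $S$, the false pairs with this property.

Let $\mathcal E_z$ be the event that some $(S,Z\setminus\{z\})$-optimal hypothesis satisfies $z$. It is independent of the event $z\in Z$, and
$$
\Pr(\mathcal E_z)\ge r_S(z)-p\ge1/4
$$
for the pairs being counted. If $\mathcal E_z$ holds and $z\in Z$, then adding $z$ to $Z\setminus\{z\}$ raises the optimum, so every $(S,Z)$-optimal hypothesis satisfies $z$. Hence this happens for at most $\Phi(T,Z)$ false pairs. Taking expectations over $Z$ gives $p\sum_{z\text{ false}}\Pr(\mathcal E_z)\le\mathbb E[\Phi\mid T]$, and the claim follows. ∎

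**Step 2: hiding one label.** The next lemma shows that the labels read in the sets $T$ cost only a factor two, however many of them there are.

**Lemma 7 (Hidden runs).** *For each $x\in U$, let $f_x$ be a function of the final lists with values in $[0,B]$, which may depend on $v$. For every schedule,*
$$
\sum_{x\in U}\mathbb E f_x(\text{run hiding }x)\ \le\ 2\,\mathbb E\Big[\sum_{x\in U}f_x(\text{full run})+B\cdot\#\{\text{charges in the full run}\}\Big].
$$

*Proof.* Draw in advance the coins that decide membership in $T$ and in each $Z_i$, for all rounds, points and pairs. Use the same coins in all runs. Let $G_x$ be the event that no coin selects $x$ for a set $T$. Then $\Pr(G_x)\ge1-\sum_j\gamma_j\ge1/2$, and the run hiding $x$ is independent of $G_x$.

If $G_x$ holds and the full run never charges $x$, the two runs make the same choice at every step. Therefore
$$
\tfrac12\,\mathbb Ef_x(\text{run hiding }x)\le\mathbb E\big[\mathbf 1_{G_x}f_x(\text{run hiding }x)\big]\le\mathbb Ef_x(\text{full run})+B\Pr(x\text{ is charged}).
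$$
Sum over $x$. ∎

**Step 3: a class with a good rule fits few planted labels.** This is the only step that uses the given rule. Let $c_0=3202$, so that $16c_0\le\Lambda_0$.

**Lemma 8 (Planted labels).** *Let $\mathcal H$ have a deterministic $(a,b)$-rule $\Gamma$ on $m$ points, with $1\le b\le a$. Let $\Lambda\ge\Lambda_0$ and suppose that*
$$
\gamma N\le a\Lambda^4,\qquad p=\frac{\gamma b}{4a\Lambda},
$$
*and that $|I|\le m$ or $a\Lambda^5\le m$. Then $\mathbb E\Phi\le c_0b$, and $\mathbb E[\Phi\mid T]\le c_0b$ with probability at least $1-\Lambda^{-20}$.*

The expected number $pN$ of false planted pairs can be as large as $b\Lambda^3/4$, but the bound does not depend on $\Lambda$. The idea is that, with the help of $\Gamma$, a small part of a large fitted set would predict most of the rest, and the rest is random.

*Proof.* Let $k=\lceil3200b\rceil$. Call $T$ *small* if $|I|\le m$ or $|T|\le m/2$. If $|I|>m$, then $m\ge a\Lambda^5$. In that case $k\le m/2$ and $\mathbb E|T|\le\gamma N\le m/\Lambda$, so Chernoff's bound gives
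$$
\Pr(T\text{ is not small})\le(2e/\Lambda)^{m/2}\le\Lambda^{-1000}.
$$

Draw $J\subseteq I$ at rate $\delta=1/100$, independently of $T$ and $Z$. A *seed* is a set $W_0\subseteq\Omega$ of at most $k/25$ false pairs, with points in $J$, such that $v|_{T\cap J}\cup W_0$ is a pattern. For a seed and $x\in I\setminus J$, put $\Gamma_x=\Gamma(v|_{T\cap J}\cup W_0,\,x)$. The *container* of the seed is
$$
\mathcal C=\{(x,y)\in\Omega\text{ false}:\ x\in I\setminus J,\ y\in\Gamma_x,\ |\Gamma_x|\le2a/b\}.
$$
Let $X=|\mathcal C\cap Z|$, and let $X'$ be the number of pairs of $\mathcal C$ whose point lies in $T$. The seed is *successful* if $W_0\subseteq Z$, $X\ge k/2$ and $X'\le400a$.

*A large fit gives a successful seed.* Fix a small $T$ and a set $Z$ with $\Phi(T,Z)\ge k$. Choose a set $W$ of $k$ false pairs of $Z$ such that $w=v|_T\cup W$ is a pattern. Its domain $U'$ has at most $m$ points. For any nonnegative loss $\ell$,
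$$
\mathbb E_J\sum_{x\in U'\setminus J}\ell(w|_{U'\cap J},x)=\frac{1-\delta}\delta\;\mathbb E_J\sum_{x\in U'\cap J}\ell(w|_{(U'\cap J)\setminus\{x\}},x),
$$
because $J\setminus\{x\}$ is independent of the event $x\in J$. The sum on the right is a leave-one-out sum for the pattern $w|_{U'\cap J}$. So $\Gamma$, given $w|_{U'\cap J}$, makes in expectation at most $100b$ misses and lists at most $100a$ false labels on $U'\setminus J$, both relative to $w$.

Let $W_0$ be the part of $W$ with points in $J$, so that $w|_{U'\cap J}=v|_{T\cap J}\cup W_0$. By Markov's inequality, with probability at least $1/4$ over $J$ we have $|W_0|\le k/25$, at most $400b$ misses and at most $400a$ false labels. We check that $W_0$ is then a successful seed.

A list with more than $2a/b$ labels has more than $a/b$ false ones, so at most $400b$ points of $U'\setminus J$ have such a list. Hence
$$
X\ge|W\cap\mathcal C|\ge k-k/25-800b\ge k/2.
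$$
Since $w=v$ on $T$, we also have $X'\le400a$.

*Successful seeds are rare.* Condition on $J$ and $T\cap J$, which determine the seeds and their containers. For a fixed seed, the event $W_0\subseteq Z$ and the variables $X$ and $X'$ are independent. We have
$$
\mathbb E\,\Lambda^X\le e^{p\Lambda|\mathcal C|}=e^{\gamma b|\mathcal C|/(4a)}.
$$
Let $c_x\le2a/b$ be the number of pairs of $\mathcal C$ at $x$. Since $1-e^{-u}\ge u/2$ on $[0,1]$,
$$
\mathbb E\,e^{-bX'/(2a)}=\prod_{x\in I\setminus J}\Big(1-\gamma\big(1-e^{-bc_x/(2a)}\big)\Big)\le e^{-\gamma b|\mathcal C|/(4a)}.
$$
So $\Lambda^Xe^{-bX'/(2a)}$ has expectation at most one. By Markov's inequality, the seed is successful with probability at most $p^{|W_0|}\Lambda^{-k/2}e^{200b}$. As $pN\le b\Lambda^3/4$,
$$
\sum_{\text{seeds }W_0}p^{|W_0|}\le\sum_{0\le j\le k/25}\frac{(pN)^j}{j!}\le\Lambda^{3k/25}e^{b/4}.
$$

*Combining the two bounds.* We obtain
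$$
\Pr(\Phi\ge k,\ T\text{ small})\le4\Lambda^{-0.38k}e^{201b}\le\Lambda^{-1000},
$$
and so $\Pr(\Phi\ge k)\le2\Lambda^{-1000}$. The variable $\Phi$ is at most the number of false pairs in $Z$, whose second moment is at most $(pN+1)^2\le b^2\Lambda^6$. By the Cauchy–Schwarz inequality,
$$
\mathbb E[\Phi\,\mathbf 1_{\Phi\ge k}]\le b\Lambda^{-20}.
$$
Now $\Phi\le k+\Phi\,\mathbf 1_{\Phi\ge k}$ and $k+b\le c_0b$. This gives the first claim. Markov's inequality for $\mathbb E[\Phi\,\mathbf 1_{\Phi\ge k}\mid T]$ gives the second. ∎

**Conclusion.** Suppose first that $b<1/2$. The deterministic rule of (R2) then makes no miss on any pattern on at most $m$ points. So its list at $(S,x)$ contains every $y$ for which $S\cup\{(x,y)\}$ is a pattern. The algorithm lists exactly these labels, using $|\mathcal Y|$ oracle calls, and it is a $(2a,0)$-rule.

Otherwise replace $(a,b)$ by $(2a,2b)$. By (R2), we may assume that the rule is deterministic and $1\le b\le a$. Put
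$$
\Lambda_1=(m|\mathcal Y|/a)^{1/5},\qquad\Lambda_{j+1}=\Lambda_j^{3/5},\qquad\gamma_j=\frac1{\Lambda_j},\qquad p_j=\frac{\gamma_jb}{4a\Lambda_j}.
$$
Run one round for each $j$ with $\Lambda_j\ge\Lambda_0$, and stop early if round $j$ leaves $N>a\Lambda_{j+1}^5$. There are $O(L)$ rounds. Over these rounds $\Lambda_j$ at least halves at each step, so $\sum_j\gamma_j\le2/\Lambda_0$, and this is a schedule. Choose $Q=O(m+\log|\mathcal Y|)$ such that $\eta\le(m|\mathcal Y|)^{-4}\le\Lambda_1^{-20}$.

At a point $x$, the algorithm performs the run hiding $x$. It outputs the final list $A_x$ if $|A_x|\le1+a/b$, and the empty list otherwise. This algorithm is oracle-efficient.

Consider the full run on a pattern with $|U|\le m$. If round $j$ takes place, it starts with $N\le a\Lambda_j^5$, so Lemma 8 applies with $\Lambda=\Lambda_j$. By Lemma 6, the round makes at most $2c_0b$ charges in expectation. Except with probability $2\Lambda_j^{-20}$, it leaves
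$$
N\le\frac{4c_0b}{p_j}=16c_0\,a\Lambda_j^2\le a\Lambda_j^3=a\Lambda_{j+1}^5.
$$
Lists only shrink. Hence the full run makes at most $CbL$ charges in expectation, and its final value of $N$ satisfies
$$
\mathbb EN\le a\Lambda_0^5+\sum_j2\Lambda_j^{-20}\cdot a\Lambda_j^5\le Ca.
$$

Apply Lemma 7 twice. The outputs computed from the full run contain at most $N$ false labels in total, and no output contains more than $B=\min\{|\mathcal Y|,2a/b\}$. This gives the bound $a'$. An output computed from the full run is a miss only if its list has more than $a/b$ false labels, which happens at no more than $Nb/a$ points. With $B=1$ this gives the bound $b'$. ∎

## 5 Open directions

An ERM oracle gives the minimax risk at every confidence threshold up to a doubly logarithmic factor. First, can this factor be removed, or is it the price of oracle efficiency? Our analysis pays $O(b)$ errors in each round, because each round depends on the charges of the earlier ones. Second, does a consistency oracle suffice? This would give polynomial time for every class with a polynomial-time consistency problem. Third, what is the price of efficient abstention when there are many possible answers? Theorem 1 counts an abstention as a full list, so it loses a further factor of up to $|\mathcal Y|$ when an abstention costs $1$.

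## Appendix A. Proof of Theorem 4

**Part (a).** Let $a=2F(m)$ and $b=a/K$. By (R3) and (R2), there is a deterministic $(a,b)$-rule $\Gamma$ on $m$ points.

Suppose that $b<1$, that is, $F(m)<K/2$. Then $\Gamma$ never misses, so a pattern on at most $m$ points has at most $a$ neighbors at Hamming distance one. A pattern on a larger set with more than $a$ neighbors would keep $\lfloor a\rfloor+1\le m$ of them after projection to their coordinates. Hence $s\le a$, and (3) gives $F(m')\le2F(m)$.

Now let $b\ge1$. Put $\Lambda=(m/a)^{1/5}\ge\Lambda_0$ and $j_0=\lceil\ln(m'/m)/\ln\Lambda\rceil$. Fix a pattern $v$ on a set $U$ with $|U|\le m'$. With two labels, $N=|I|$. We run rounds indexed by $j=j_0,\dots,1$, and stop early if round $j$ leaves $N>m\Lambda^{j-1}$. Thus round $j$ starts with $N\le m\Lambda^j=a\Lambda^{j+5}$.

In round $j$, let $\gamma'=\Lambda^{-j-1}$ and $p=\gamma'b/(4a\Lambda)$. Let $T$ be the union of $j$ independent sets $T_1,\dots,T_j$ drawn at rate $\gamma'$. Then $T$ has rate at most $j\Lambda^{-j-1}$, and these rates sum to less than $1/2$. Choose $Q$ so that $\eta\le\Lambda^{-20j_0}$.

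Lemma 8 applies to each $T_i$, since $\gamma'N\le a\Lambda^4$ and $a\Lambda^5=m$. Also $\Phi(T,Z)\le\Phi(T_i,Z)$ for every $i$. So $\mathbb E\Phi\le c_0b$, and by independence $\mathbb E[\Phi\mid T]\le c_0b$ except with probability $\Lambda^{-20j}$. By Lemma 6, the round makes at most $2c_0b$ charges in expectation. Except with probability $2\Lambda^{-20j}$, it leaves
$$
N\le16c_0\,a\Lambda^{j+2}\le m\Lambda^{j-1}.
$$

We define a leave-one-out strategy from the final lists of the run hiding $x$. If $|I|\le m$ and $x\in I$, use the list $\Gamma(v|_{I\setminus\{x\}},x)$. Otherwise use $A_x$. Answer if the list is a singleton, and abstain if it is not.

Evaluate this choice on the full run. Points outside $I$ cost nothing. If $|I|\le m$, the open points cost at most $a+Kb=2a$. If $|I|>m$, the run stopped early and the open points cost $N$. The expected contribution of this case is at most $\sum_{j\ge1}2\Lambda^{-20j}a\Lambda^{j+5}\le a$. Lemma 7 with $B=K$ gives
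$$
F(m')\le2(3a+2c_0Kb\,j_0)=6a+4c_0a\,j_0.
$$
Since $\ln\Lambda\ge\frac1{10}\ln(m/F(m))$, part (a) follows.

**Part (b).** If $m\le D_\lambda$, choose $m'\ge m$ with $\pi(m')\ge c_*m'/4$. By (1) and (3), $c_*m/16\le F(m)\le m$.

If $m>D_\lambda$, monotonicity gives $F(m)\ge c_*D_\lambda/8$, and (3) gives $F(m)\le Kd\le KD_\lambda$. Finally,
$$
F(D_\lambda+1)\le4\pi(D_\lambda+1)<c_*(D_\lambda+1),
$$
so part (a), started at $D_\lambda+1$, gives $F(m)\lesssim D_\lambda(1+\ln(m/D_\lambda))$. ∎

## Appendix B. Proofs of the corollaries

**Proof of Corollary 2.** Let $m=n+1$. For $\lambda<1$ we have $M_n(\mathcal H,1)\le2M_n(\mathcal H,\lambda)$, and the risk of any learner is nondecreasing in $\lambda$. So in (a) and (b) we may assume that $\lambda\ge1$ and $M_n(\mathcal H,\lambda)\le2\varepsilon$. By (2), $F(m)\le4e\varepsilon m$.

(a) By (R3), Theorem 1 applies with $a=4e\varepsilon m$ and $b=a/K$. By (R3) and (R1), the resulting learner has risk at most $(a'+Kb')/m\le C\varepsilon L(1/\varepsilon)$.

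(b) Let $m'=\lceil C_1L(1/\varepsilon)\rceil m$, with $C_1$ chosen below. If $\varepsilon$ is small in terms of $C_1$, then $4e\varepsilon\le c_*$ and $m'/m\le1/(4e\varepsilon)$. Theorem 4(a) gives $F(m')\le C_2\varepsilon m$, where $C_2\ge1$ does not depend on $C_1$.

Apply Theorem 1 on $m'$ points with $a=C_2\varepsilon m$ and $b=a/K$. Here $L(2m'/a)\le L(1/\varepsilon^2)\le2L(1/\varepsilon)$. The risk after $m'-1$ examples is therefore at most
$$
C_3\,\varepsilon\,L(1/\varepsilon)\,m/m'\le C_3\varepsilon/C_1,
$$
where $C_3$ does not depend on $C_1$. Take $C_1=C_3$.

(c) Run one round with $\gamma=1/2$, $p=1/(4K)$ and $\eta\le1/m$. Answer on singleton lists and abstain otherwise. Let $q_h$ be the number of points of $U$ at which $h$ differs from $v$. Bounding the maximum over hypotheses by their sum gives
$$
\mathbb E\,K^\Phi\le\sum_{h\in\mathcal H}\Big(\frac{1+p(K-1)}2\Big)^{q_h}\le|\mathcal H|.
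$$
By Jensen's inequality, $\mathbb E\Phi\le\ln|\mathcal H|/\ln K$. Lemma 6 gives $\mathbb EN\le16K\,\mathbb E\Phi+1$ at the end of the round. By Lemma 7 with $B=K$, the leave-one-out cost is at most
$$
2\big(16K\,\mathbb E\Phi+1+2K\,\mathbb E\Phi\big)=36K\,\mathbb E\Phi+2.
$$
Exchangeability, as in (R1), bounds the risk by this cost divided by $n+1$. ∎

**Proof of Corollary 3.** On every pattern, the one-inclusion graph predictor makes at most $d$ leave-one-out errors. For partial binary classes of VC dimension at most $d$, this is due to Haussler et al. (1994) and Alon et al. (2021). For classes of DS dimension at most $d$ (Daniely and Shalev-Shwartz, 2014), it follows from the density bound of Pabbaraju (2026, Theorem 1 and Section 2.2).

So $\mathcal H$ has a $(d,d)$-rule on $n+1$ points. Apply Theorem 1, and answer with any label of the list, or arbitrarily if the list is empty. An error requires a miss or a false label, and (R1) gives the bound. ∎

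## Appendix C. Proof of Theorem 5

By (3) we may work with $F$ in place of $\pi$. Write $u_m=1+\ln^+(m/D)$.

### C.1 Every class has a profile

Let $D=\min\{D_\lambda,Kd\}$, so that $D\in[d,Kd]$ and $D\asymp D_\lambda$. By Theorem 4(b), $F(m)\asymp m$ for $m\le D$, and $D\lesssim F(m)\lesssim Du_m$ for $m\ge D$.

If $D<K$, then $D=D_\lambda$ and $F(D+1)\le c_*(D+1)<K/2$. The last claim of Theorem 4(a) gives $F(m)\lesssim D$ for all $m$, so we take $g\equiv1$.

Otherwise let $G(u)=F(\lceil De^{u-1}\rceil)/D$ for $u\ge1$. This function is nondecreasing, $1\lesssim G(u)\lesssim u$, and $G\le Kd/D$. We claim that
$$
G(u')\lesssim G(u)\,u'/u\qquad\text{for }u'\ge u.\tag{4}
$$
For $u$ below any fixed constant, (4) follows from $1\lesssim G(u)$ and $G(u')\lesssim u'$. For $u$ above a suitable constant, $m=\lceil De^{u-1}\rceil$ satisfies $m/F(m)\ge\max\{e^{u/2},1/c_*\}$. Also $m'=\lceil De^{u'-1}\rceil$ satisfies $\ln(m'/m)\le u'$. Theorem 4(a) then gives (4).

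Let
$$
g_0(u)=\sup_{u'\ge1}G(u')\min\{1,u/u'\}.
$$
Then $g_0$ is nondecreasing, $g_0(u)/u$ is nonincreasing, and $g_0\asymp G$ by (4). The function $g=\min\{g_0/g_0(1),Kd/D\}$ satisfies the conditions of a profile, and $g\asymp G$. Since $F(m)=DG(u_m)$ for $m\ge D$, part (a) follows. ∎

### C.2 Every profile occurs

We identify a set with its indicator. The building blocks are classes of cliques in random graphs.

**Lemma C.1 (Clique classes).** *Let $K\ge2$, and let $k,u$ be integers with $1\le k\le\min\{K,u\}$. There is a class $\mathcal K$ on at most $Ke^{13u}$ points, consisting of sets of size at most $k$ and closed under subsets, such that $\tau_\lambda(\mathcal K)\ge Kk/2$ and*
$$
F_\lambda(\mathcal K,m)\le47K\min\Big\{k,\ 1+\frac ku\ln^+\frac mK\Big\}\qquad\text{for all }m\ge1.
$$

*Proof.* Let $\theta=u/k\ge1$ and $\nu=\lceil Ke^{12u}\rceil$, so that $\ln\nu\le\ln K+13u$. Take a random graph on $\nu$ vertices with edge probability $e^{-4\theta}$. With positive probability it has two properties.

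(i) Every set of $k-1$ vertices has at least $Kk$ common neighbors.

(ii) Every set of $q\ge1$ vertices contains a vertex with at most $e^{-\theta}q+28K$ neighbors in the set.

For (i), the number of common neighbors is binomial with mean at least $Ke^{8u}/2\ge1000Ku^2$. It is below half its mean with probability at most $e^{-125Ku^2}$. There are at most $\nu^k\le e^{14Ku^2}$ sets, so (i) fails with probability less than $1/4$.

For (ii), a set of $q$ vertices spans at least $j=q(e^{-\theta}q+28K)/2$ edges with probability at most
$$
(e^{1-3\theta})^j\le e^{-28K\theta q}\le\nu^{-2q}.
$$
So (ii) fails with probability at most $\sum_{q\ge1}\nu^{-q}<1/2$.

Fix such a graph, and let $\mathcal K$ consist of its cliques of size at most $k$. By (i), every smaller clique extends to one of size $k$. The cliques of sizes $k-1$ and $k$ form a shattered panel system with $\alpha\ge Kk$ and $\beta=k$. Hence $\tau_\lambda(\mathcal K)\ge Kk/2$.

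For the upper bound, start with all of the at most $m$ points as candidates. While more than $46K$ candidates remain, take the first one of least degree among the candidates, answer $0$ on it and remove it. If its label is $1$, also answer $0$ on all candidates that are not adjacent to it and remove them; these answers are correct. Abstain on the candidates left at the end. The action at a point does not depend on its own label, so this is a leave-one-out strategy.

The strategy errs at most $k$ times. By (ii), after $i$ errors the number of candidates is at most
$$
e^{-i\theta}m+\frac{28K}{1-e^{-1}}\le e^{-i\theta}m+45K.
$$
A further error therefore requires $e^{-i\theta}m>K$, so there are at most $1+\theta^{-1}\ln^+(m/K)$ errors. There are at most $46K$ abstentions. ∎

**Proof of Theorem 5(b).** Suppose first that $D<K$. Take all subsets of a set of $d$ points, together with the singletons of $\lfloor D\rfloor$ further points. The VC dimension is $d$, and $F(m)\le\min\{m,2D\}$. The empty set and the singletons give $\pi(m)\ge\min\{m,\lfloor D\rfloor,\lambda\}\gtrsim\min\{m,D\}$, as required.

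Now let $D\ge K$ and $r=\lfloor D/K\rfloor$, so that $D/2\le rK\le D$. For each integer $u\ge1$ let $k_u=\lfloor g(u)\rfloor$. Then $k_u\le\min\{K,u\}$ and $rk_u\le d$. Let $\mathcal H_u$ be the product of $r$ copies of the class of Lemma C.1 with parameters $k_u$ and $u$. Let $\mathcal H_0$ consist of all subsets of $d$ points. Place these classes on disjoint domains, and let $\mathcal H$ be their union. It is closed under subsets and its largest set has $d$ elements, so its VC dimension is $d$.

*Upper bound.* Use the strategy of Lemma C.1 in each copy. By concavity of the logarithm, for $u\ge1$,
$$
F_\lambda(\mathcal H_u,m)\lesssim rK\min\Big\{k_u,\ 1+\frac{k_u}u\ln\Big(1+\frac m{rK}\Big)\Big\}\lesssim D\Big(1+g(u)\min\Big\{1,\frac{u_m}u\Big\}\Big)\le2Dg(u_m).
$$
The last inequality uses both monotonicity conditions on $g$. Also $F_\lambda(\mathcal H_0,m)\le d\le D$.

For $\mathcal H$, answer $0$ if no label $1$ is visible, which causes at most one error. Otherwise a visible label $1$ identifies the component of the target. Use the strategy of that component on its domain and answer $0$ elsewhere. Thus $F(m)\le K+CDg(u_m)\lesssim Dg(u_m)$. Together with $F(m)\le m$, this gives $F(m)\lesssim f(m)$.

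*Lower bound.* The domain of $\mathcal H_u$ has at most $De^{13u}$ points, and the projection of $\mathcal H$ on it is $\mathcal H_u$. Additivity of $\tau_\lambda$ gives
$$
F(m)\ge rKk_u/2\ge Dg(u)/8\qquad\text{for }m\ge De^{13u}.\tag{5}
$$
If $m\ge De^{13}$, take $u=\lfloor\ln(m/D)/13\rfloor$. Then $u\le u_m\le27u$, so $g(u)\ge g(u_m)/27$ and $F(m)\gtrsim f(m)$. If $m<De^{13}$, then (5) with $u=1$ and (1) give $F(m)\gtrsim m$, while $f(m)\le14m$. ∎
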